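\documentclass{article}
\usepackage[a4paper, total={6.2in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Stabilizing Interacting Markov Chain Monte Carlo\\ With Balanced Replay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Interacting MCMC is an anytime alternative to sequential Monte Carlo (SMC), but its variance can grow exponentially in the number $k$ of levels. We trace this loss to uniform replay of past samples and determine what the best replay rule achieves. For Feynman--Kac models with bounded future weights, the optimal error after $n$ sweeps is of order $\min\{1,\sqrt{k/n}+k^2/n\}$, up to a factor $\log^2 n$ in the last term. For models that forget, one tuning-free rule attains the rate $n^{-1/2}$ and, with direct resampling, the exact SMC variance, both uniformly in $k$. Uniform replay provably fails in both settings.
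\end{abstract}

\section{Introduction}
Inference in state-space models, tempered posteriors and probabilistic programs often proceeds through a sequence of distributions $\pi_0,\dots,\pi_k$. SMC moves a population of $n$ samples through these levels, so $n$ has to be chosen in advance. Interacting MCMC \cite{dd10,bdd10} removes this requirement. It runs one chain per level, and each chain draws from the stored past, or replay buffer, of the chain below. Every sweep adds one sample to every level, so the estimates can be refined for as long as desired.

The known guarantees are much weaker than those of SMC. In the asymptotic variance, the noise created $s$ levels below the target is multiplied by $\binom{2s}{s}\asymp 4^s/\sqrt s$, whereas SMC multiplies it by one \cite{bdd09,bdd12}. For stable models, SMC has error $O(n^{-1/2})$ uniformly in $k$ \cite{dm04}. The corresponding bound for interacting MCMC is $O(n^{-\alpha/2})$ for a model-dependent $\alpha\in(0,1]$ \cite{dd10}. These results leave two questions that, to our knowledge, have remained open. Can interacting chains match SMC uniformly in the number of levels? And how many sweeps do they need when the model does not forget?

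We answer both by changing only the weights with which the buffer is replayed. For the first question, replaying roughly the last $t^{2/3}$ samples at sweep $t$ gives the depth-uniform rate $n^{-1/2}$ at every geometric forgetting rate. With direct resampling it also removes every binomial factor from the variance. For the second, $\tilde O(k/\epsilon^2+k^2/\epsilon)$ sweeps suffice for error $\epsilon$, and we prove a matching lower bound for every deterministic replay rule. In contrast, uniform replay can need $e^{k/2}$ sweeps for constant error, and its depth-uniform exponent can be arbitrarily close to zero.

The upper bounds are nonasymptotic and hold on general state spaces. They cover direct resampling as well as Metropolis and importance-resampling moves. The bound that answers the second question needs no mixing across levels, so it allows targets whose modes do not communicate.

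\section{Preliminaries}
\subsection{Feynman--Kac models}
We write $\|f\|$ for the supremum norm, $\mu f=\int f\,d\mu$, and $\|\mu\|=\sup_{\|f\|\le1}|\mu f|$. Let $\pi_0$ be a distribution on $E_0$, and let $Q_j$ be a nonnegative kernel from $E_{j-1}$ to $E_j$. Typically $Q_j$ reweights a point and then moves it. With $Q_{j,k}=Q_{j+1}\cdots Q_k$ and $Q_{k,k}=I$, define
\[
\Phi_{j,k}(\mu)=\frac{\mu Q_{j,k}}{\mu Q_{j,k}1},\qquad \Phi_j=\Phi_{j-1,j},\qquad \pi_k=\Phi_{0,k}(\pi_0).
\]
By convention $\Phi_0\equiv\pi_0$. The effect of level $j$ on level $k$ is described by
\[
H_{j,k}=\frac{Q_{j,k}1}{\pi_jQ_{j,k}1},\qquad D_{j,k}f=\frac{Q_{j,k}(f-\pi_kf)}{\pi_jQ_{j,k}1}.
\]
The definitions give $\pi_jH_{j,k}=1$, $\pi_jD_{j,k}f=0$, and
\begin{equation}\label{eq:id}
D_{i,j}D_{j,k}=D_{i,k},\qquad \Phi_{j,k}(\mu)f-\pi_kf=\frac{\mu D_{j,k}f}{\mu H_{j,k}}.
\end{equation}
Our benchmark is the asymptotic variance of SMC with multinomial resampling \cite{dm04}:
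\[
\sigma_k^2(f)=\sum_{j=0}^k\pi_j\big[(D_{j,k}f)^2\big].
\]

\subsection{Interacting MCMC algorithm}
For each distribution $\mu$ on $E_{j-1}$, let $M_{j,\mu}$ be a Markov kernel on $E_j$ with invariant law $\Phi_j(\mu)$. At level $0$ the kernel does not depend on $\mu$. The \emph{direct kernel} is $M_{j,\mu}(x,\cdot)=\Phi_j(\mu)$.

\begin{algorithm}[ht]
\caption{Interacting MCMC with memory $(m_t)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Arbitrary points $X_0^0,\dots,X_0^k$. Steps $\gamma_t=1/m_t$ with $m_1=1$.
\FOR{sweep $t=1,2,\dots$}
\FOR{level $j=0,\dots,k$}
\STATE Draw $X_t^j\sim M_{j,\mu_t^{j-1}}(X_{t-1}^j,\cdot)$.
\STATE Set $\mu_t^j=(1-\gamma_t)\mu_{t-1}^j+\gamma_t\delta_{X_t^j}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, $m_t$ is nondecreasing and $m_t/t$ is nonincreasing. The usual algorithm takes $m_t=t$, which is uniform replay. After $n\ge3$ sweeps we discard a burn-in $1\le b\le n/2$, put $N=n-b$, and report
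\[
\hat\pi_kf=\frac1N\sum_{t=b+1}^nf(X_t^k),\qquad \err_{k,n}(f)=\big(\E|\hat\pi_kf-\pi_kf|^2\big)^{1/2}.
\]
The sampler itself uses neither $n$ nor $b$.

\subsection{Selection numbers}
Line 4 gives $\mu_t^j=\sum_{i\le t}P(t,i)\delta_{X_i^j}$, where $P$ is the lower-triangular stochastic matrix
\[
P(t,i)=\gamma_i\prod_{r=i+1}^t(1-\gamma_r).
\]
Define the $s$-step selection number of sample $i$ as $w_s(i)=\sum_{t=b+1}^nP^s(t,i)$. Under direct resampling with equal importance weights, it is the expected number of reported samples that descend from sample $i$, located $s$ levels below them. Noise from that level enters the variance through $\sum_iw_s(i)^2$.

Uniform replay without burn-in has $w_s(i)\approx\log^s(n/i)/s!$. This accounts for the binomial factor, since $\int_0^1\log^{2s}(1/x)\,dx/(s!)^2=\binom{2s}{s}$. A shorter memory keeps the selection numbers balanced over many levels.

\begin{lemma}\label{lem:bal}
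Let $\Delta=\lceil10\,m_n\log n\rceil$, let $\ell\ge1$ be an integer, and suppose $\theta=\ell\Delta/b\le1/12$. Then for $0\le s\le\ell$ we have $\max_iw_s(i)\le e^{3\theta}$ and $\sum_iw_s(i)^2=N(1+O(\theta))$.
\end{lemma}

\section{Related work}
{\bf Interacting samplers.} Resampling from the past of an auxiliary chain underlies the equi-energy sampler \cite{kzw06}, importance-resampling MCMC \cite{a06,ajdd11}, and the multilevel schemes of \cite{dd10,bdd10}. Central limit theorems show that the auxiliary chains add variance \cite{a10,fmpv14}, and the binomial factors were identified in \cite{bdd09,bdd12}. These analyses use uniform replay. The particle cascade \cite{pwdt14} and repeated runs of SMC with growing populations are other routes to anytime inference. They are not of the one-sample-per-level form studied here. Restricted interaction in fixed-size particle systems is analyzed in \cite{hw17}.

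{\bf Recency weighting.} Emphasizing recent samples is an established replay heuristic in reinforcement learning \cite{wr19}. Fan and Ramadge \cite{fr21} analyze it through expected selection numbers and observe that equal numbers minimize their variance term. We use that accounting for the powers $P^s$. Combining slowly decreasing steps with a final average goes back to Ruppert and to Polyak and Juditsky \cite{pj92}, and was applied to finite-state quasi-stationary simulation in \cite{bgz16}. Weighted occupation measures also appear in \cite{bcp18,djl23}. Our concern is the dependence on a growing number of nonlinear levels. The proofs use the Poisson-equation method of stochastic approximation \cite{bmp90}. The lower bound uses Gillespie's observation that a finite population selects against variance in offspring number \cite{g74}.

\section{Estimation error of interacting MCMC}
\subsection{Problem setup}
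\paragraph{Assumptions.} Fix $B\ge1$. We always impose (1) and (2), and impose (3) only where stated. Each condition is required for all levels $j\le k$, all points and all distributions.
\begin{itemize}
\item[(1)] \emph{Bounded future weights:} $0<Q_{j,k}1(x)\le B\,Q_{j,k}1(y)<\infty$.
\item[(2)] \emph{Regular moves:} $\frac12\|M_{j,\mu}(x,\cdot)-M_{j,\mu}(y,\cdot)\|\le1-1/B$ and\\ $\|M_{j,\mu}(x,\cdot)-M_{j,\nu}(x,\cdot)\|\le2B\|\mu-\nu\|$.
\item[(3)] \emph{Forgetting:} $\|\Phi_{j,k}(\delta_x)-\pi_k\|\le B\rho^{k-j}$ for a fixed $\rho\in(0,1)$.
\end{itemize}
For the direct kernel, (2) follows from (1). Appendix~\ref{app:ass} discusses other examples.

\paragraph{Notation.} The constants in $C$ and $O(\cdot)$ depend only on $B$, and on $\rho$ when (3) is used. They never depend on $k$, $n$ or the memory sequence.

\subsection{Estimation error}
\begin{theorem}\label{thm:up}
Let $\|f\|\le1$. Define the effective depth $\ell$ in either of two cases:
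\begin{itemize}
\item[(a)] under (1) and (2), $\ell=k+1$;
\item[(b)] under (1)--(3), $\ell=\lceil\log n/\log(1/\rho)\rceil$, with $k$ arbitrary.
\end{itemize}
Put
\[
\theta=\frac{\ell\lceil10\,m_n\log n\rceil}{b},\qquad\beta=\frac{\ell\log n}{m_b},
\]
and suppose $\theta\le1/12$. Then there is a number $V\ge0$ such that
\[
\Big|\err_{k,n}(f)-\sqrt{V/N}\Big|\le C\beta,
\]
where $V\le C(k+1)$ in case (a) and $V\le C$ in case (b). For the direct kernel,
\[
|V-\sigma_k^2(f)|\le C\ell\big(\theta+\sqrt\beta\big).
\]
\end{theorem}

A long memory increases the imbalance $\theta$, and a short memory increases the normalization bias $\beta$. The choice $m_t=t^{2/3}$ controls both without knowledge of the model or the depth.

\begin{corollary}\label{cor:free}
Take $m_t=t^{2/3}$, $n\ge16$ and $b=\lceil n/\log n\rceil$.
\begin{itemize}
\item[(i)] Under (1)--(3), $\sup_k\sup_{\|f\|\le1}\err_{k,n}(f)\le C/\sqrt n$. For the direct kernel,
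\[
\lim_{n\to\infty}\ \sup_k\sup_{\|f\|\le1}\big|n\,\err_{k,n}(f)^2-\sigma_k^2(f)\big|=0.
\]
\item[(ii)] Under (1), with the direct kernel and $\|f\|\le1$, we have $n\,\err_{k,n}(f)^2=\sigma_k^2(f)+o(k+1)$ whenever $(k+1)^3\log^{12}n=o(n)$. For fixed $k$ and $f$, $\sqrt n(\hat\pi_kf-\pi_kf)$ converges in law to $\mathcal N(0,\sigma_k^2(f))$.
\end{itemize}
\end{corollary}

A memory that depends on the depth covers all sample sizes.

\begin{corollary}\label{cor:tuned}
Let $k\ge1$, $m_t=\max\{1,\,t/(800k\log(et))\}$ and $b=\lfloor n/2\rfloor$. Under (1) and (2), for all $n\ge3$ and $\|f\|\le1$,
\[
\err_{k,n}(f)\le C\Big(\sqrt{\frac kn}+\frac{k^2\log^2n}{n}\Big).
\]
\end{corollary}

\paragraph{Interpretation.} Without forgetting, the error of a buffer grows with its level, so linearizing each $\Phi_j$ around its target loses powers of $k$. We instead push each buffer to level $k$ by the exact flow. The nonlinear remainder is then quadratic in the \emph{lag} $\Phi_j(\mu_t^{j-1})-\mu_t^j$. Earlier noise reaches the lag through the differences $P^s-P^{s+1}$, which decay in $s$ even when the model does not mix. As long as $\beta$ is small, the lag therefore stays of order $(\log n/m_b)^{1/2}$ at every level.

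\section{Limits of replay strategies}
Both results of this section use the direct kernel. They allow any estimator $\sum_{t\le n}v(t)f(X_t^k)$ with a deterministic probability vector $v$, and $\err_{k,n}$ denotes its root mean squared error.

\subsection{Uniform replay}
\begin{proposition}\label{prop:unif}
Let $m_t=t$, $\rho\in(0,1]$ and $n\ge3$. Take $E_j=\{\pm1\}$, $\pi_0$ uniform, $Q_j(z,\cdot)=\rho\delta_z+(1-\rho)\pi_0$ and $f(z)=z$. If $\rho=1$, then $\err_{k,n}(f)\ge1/(2e)$ whenever $n\le e^{k/2}$. If $\rho<1$, then (1)--(3) hold with $B=1$, but for some $c_\rho>0$,
\[
\sup_k\err_{k,n}(f)\ge\frac{c_\rho\,n^{-(1-\rho)}}{\sqrt{\log n}}.
\]
\end{proposition}

For $\rho>1/2$, uniform replay thus cannot have the depth-uniform rate $n^{-1/2}$, whatever the burn-in of the estimator. The change of replay weights in Corollary~\ref{cor:free} is necessary.

\subsection{Arbitrary replay}
A \emph{replay rule} is a list of deterministic lower-triangular stochastic $n\times n$ matrices $P_1,\dots,P_k$, together with $v$. Level $0$ is i.i.d.\ from $\pi_0$. Given the lower levels, the samples of level $j$ are independent with
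\[
X_t^j\sim\Phi_j\Big(\sum_{i\le t}P_j(t,i)\delta_{X_i^{j-1}}\Big).
\]
The rule may depend on $n$ and $k$. Sliding windows, age weights and level-dependent burn-in are all included.

\begin{theorem}\label{thm:low}
There is a universal $c>0$ with the following property. For all $n,k\ge1$ and every replay rule, there are a four-state model satisfying (1) with $B=6$ and a function $0\le f\le1$ such that
\[
\err_{k,n}(f)\ge c\min\Big\{1,\ \sqrt{\frac kn}+\frac{k^2}n\Big\}.
\]
\end{theorem}

Hence Corollary~\ref{cor:tuned} is optimal up to its logarithmic factor. Small constant error needs $n\gtrsim k^2$ sweeps. Once the error is small, the SMC order $\sqrt{k/n}$ needs $n\gtrsim k^3$, so the cubic threshold in Corollary~\ref{cor:free}(ii) is also optimal up to logarithms.

\section{Conclusion}
The exponential variance inflation of interacting MCMC comes from uniform replay. Balanced replay recovers the SMC rate and variance uniformly in depth for models that forget. Without forgetting, the optimal number of sweeps for small error $\epsilon$ is $\tilde\Theta(k/\epsilon^2+k^2/\epsilon)$. The exact variance and the lower bounds are proved for the direct kernel only. We have not treated replay rules that depend on the samples, or flows that are not of Feynman--Kac form, such as that of the equi-energy sampler.

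\appendix
\section{Appendix}
\subsection{Justification of assumptions}\label{app:ass}
Assumptions (1) and (3) hold under the usual strong mixing condition $c^{-1}\chi_j\le Q_j(x,\cdot)\le c\chi_j$ for finite nonzero measures $\chi_j$ \cite{dm04}. Assumption (2) holds for the following kernels.
\begin{itemize}
\item \textbf{Direct.} Since $\Phi_j(\mu)h-\Phi_j(\nu)h=(\mu-\nu)Q_j(h-\Phi_j(\nu)h)/\mu Q_j1$, assumption (1) gives
\begin{equation}\label{eq:lip}
\|\Phi_j(\mu)-\Phi_j(\nu)\|\le2B\|\mu-\nu\|.
\end{equation}
\item \textbf{Metropolis} \cite{bdd10}. Let $Q_j(x,dy)=q(x,dy)G(y)$ with $q$ Markov and $\sup G\le B\inf G$. From the current point $y$, propose $y'\sim\mu q$ and accept with probability $\min\{1,G(y')/G(y)\}$. This kernel dominates $\mu q/B$ and is $2$-Lipschitz in $\mu$.
\item \textbf{Importance resampling} \cite{ajdd11}. Let $M_{j,\mu}=(1-p)T+p\,(G\cdot\mu)/\mu G$, with $T$ Markov, $p\ge1/B$ and $G$ as above. Its invariant law is $\Phi_j(\mu)$ for $Q_j(x,\cdot)=G(x)\,p\sum_{r\ge0}(1-p)^rT^r(x,\cdot)$. The second component of $M_{j,\mu}$ gives the contraction, and the argument for \eqref{eq:lip} gives the Lipschitz bound.
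\end{itemize}

\subsection{Selection numbers}
All times below are at most $n$ unless they only index $m$ or $\gamma$. We have $\sum_{i\le t-\Delta}P(t,i)\le(1-1/m_n)^\Delta\le n^{-10}$. A union bound over $s$ steps gives
\begin{equation}\label{eq:tail}
\sum_{i\le t-s\Delta}P^s(t,i)\le sn^{-10}\qquad(s\ge1).
\end{equation}
The monotonicity conditions imply $m_i\ge m_b/2$ for $i\ge b/2$. They also imply $m_i\le m_{i-1}+1$, so $P(t,i)$ is nondecreasing in $i\le t$. Finally, $\theta\le1/12$ implies $\ell\le b\le N$.

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
For $i\ge b/2$, split the column sum at $t=i+\Delta$:
\[
\sum_{t=i}^nP(t,i)\le\gamma_i\sum_{r\ge0}(1-\gamma_{i+\Delta})^r+n^{-9}=\frac{m_{i+\Delta}}{m_i}+n^{-9}\le1+\frac{3\Delta}b.
\]
Since $w_s(i)=\sum_{t\ge i}w_{s-1}(t)P(t,i)$, induction gives $w_s(i)\le e^{3\theta}$ for $i\ge b/2$. The total mass of $w_s$ is $N$. By \eqref{eq:tail}, at most $n^{-8}$ of it lies outside $(b-\ell\Delta,n]$. This proves the pointwise bound and $\sum_iw_s(i)^2\le e^{3\theta}N$. Cauchy--Schwarz gives $\sum_iw_s(i)^2\ge(N-n^{-8})^2/(N+\ell\Delta)=N(1-O(\theta))$.
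\end{proof}

\begin{lemma}\label{lem:smooth}
Let $A_s=P^s-P^{s+1}$. For $s\ge0$, $\sum_i|A_s(t,i)|\le C(s+1)^{-1/2}$. For $s\ge1$ and $m_i\ge2$,
\[
P^s(t,i)\le\frac C{m_i\sqrt s},\qquad|A_s(t,i)|\le\frac C{m_is}.
\]
\end{lemma}
\begin{proof}
Let $(I_x)_{x\ge0}$ be the continuous-time chain that starts at $t$ and jumps from $i$ to $i-1$ at rate $m_i-1$. At state $i$, an independent rate-one clock rings before the next jump with probability $\gamma_i$. Thus $P(t,\cdot)$ is the law of the chain at the first ring, and
\begin{equation}\label{eq:gamma}
P^s(t,i)=\int_0^\infty g_s(x)\,\Prob(I_x=i)\,dx,\qquad g_s(x)=\frac{x^{s-1}e^{-x}}{(s-1)!}.
\end{equation}
Stirling's formula gives $\sup g_s\le C/\sqrt s$. For $s\ge1$ we have $g_s-g_{s+1}=g_{s+1}'$, and $g_{s+1}$ is unimodal and vanishes at $0$ and $\infty$. Hence $\int|g_s-g_{s+1}|=2\sup g_{s+1}$. This proves the first claim, the case $s=0$ being trivial.

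The expected time spent at $i$ is at most $1/(m_i-1)\le2/m_i$, which proves the second claim. The third follows from the first two and $A_s=A_{\lfloor s/2\rfloor}P^{\lceil s/2\rceil}$.
\end{proof}

\subsection{The error recursion}
Write $\nu_t^j=\Phi_j(\mu_t^{j-1})$, with $\nu^0_t=\pi_0$, and let $\lambda_t^j=\nu_t^j-\mu_t^j$ be the lag. Set $\mu_0^j=\pi_j$, which has no effect on the algorithm because $\gamma_1=1$. Martingales refer to the order in which Algorithm~\ref{alg} draws its samples. The matrix $P$ acts on sequences by $(Py)_t=\sum_iP(t,i)y_i$.

\begin{lemma}\label{lem:poisson}
Fix a level $j$ and omit it from the notation. Let $\phi_t$ be functions determined before $X_t$ is drawn, with $\|\phi_t\|\le a$ and $\|\phi_{t+1}-\phi_t\|\le a\gamma_t$. Put $\xi_t=\phi_t(X_t)-\nu_t\phi_t$. There are martingale differences $|\zeta_t|\le Ca$ such that
\[
|P(\xi-\zeta)|\le Ca\,P\gamma,\qquad\Big|\frac1N\sum_{t=b+1}^n(\xi_t-\zeta_t)\Big|\le\frac{Ca}{m_b}.
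\]
For the direct kernel, $\zeta=\xi$.
\end{lemma}
\begin{proof}
Let $M_t=M_{j,\mu_t^{j-1}}$, and let $\Pi_t$ be the kernel with all rows equal to $\nu_t$. By (2), the operator
\[
U_t=(I-M_t+\Pi_t)^{-1}=I+\sum_{r\ge1}(M_t^r-\Pi_t)
\]
has norm at most $1+2B$ on bounded functions, and $(I-M_t)U_t\phi=\phi-\nu_t\phi$. By (2) and \eqref{eq:lip}, $M_{t+1}-M_t$ and $\Pi_{t+1}-\Pi_t$ have norm $O(\gamma_t)$. The resolvent identity gives the same bound for $U_{t+1}-U_t$.

Put $y_t=M_tU_t\phi_t(X_{t-1})$ and $\zeta_t=U_t\phi_t(X_t)-y_t$. Then $\zeta_t$ is a martingale difference, $|y_t|+|\zeta_t|\le Ca$, and
\[
\xi_t=\zeta_t+y_t-M_tU_t\phi_t(X_t)=\zeta_t+y_t-y_{t+1}+O(a\gamma_t).
\]
The second bound follows by telescoping, since $m_b\le N$. For the first, $P(t,\cdot)$ increases to $\gamma_t$, so summation by parts gives $|\sum_iP(t,i)(y_i-y_{i+1})|\le Ca\gamma_t\le Ca(P\gamma)_t$. For the direct kernel, $M_t=\Pi_t$ and $U_t=I$.
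\end{proof}

A \emph{test pair} $(r,h)$ consists of a level $r$ and a function on $E_r$ with $\|h\|\le8B^3$. Given a test pair, write $H_j=H_{j,r}$ and $D_j=D_{j,r}h$ for $j\le r$. Then $1/B\le H_j\le B$ and $\|D_j\|\le2B\|h\|$. Under (3), $\|D_j\|\le C\rho^{r-j}$. Define
\[
u_t^j=\Phi_{j,r}(\mu_t^j)h-\pi_rh,\qquad u^{-1}=0.
\]
By \eqref{eq:id} and $\Phi_{j,r}\circ\Phi_j=\Phi_{j-1,r}$,
\begin{equation}\label{eq:ratio}
u_t^j=\frac{\mu_t^jD_j}{\mu_t^jH_j},\qquad u_t^{j-1}=\frac{\nu_t^jD_j}{\nu_t^jH_j}.
\end{equation}
In particular, $u_t^r=(\mu_t^r-\pi_r)h$ and $u_t^{r-1}-u_t^r=\lambda_t^rh$.

\begin{lemma}\label{lem:rec}
For every test pair and $0\le j\le r$,
\begin{equation}\label{eq:rec}
u^j=P(u^{j-1}+\zeta^j)+R^j,\qquad|R^j|\le C\,P\big[(\lambda^jH_j)^2+(\lambda^jD_j)^2+\gamma\big],
\end{equation}
where the $\zeta_t^j$ are martingale differences with $|\zeta_t^j|\le C\|D_j\|$. At the top level, $|R^r|\le C\,P\gamma$.
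\end{lemma}
\begin{proof}
Omit the level from $X,\mu,\nu,\lambda,H,D$, and define
\begin{equation}\label{eq:phi}
\phi_t=\frac{D-u_{t-1}^jH}{\mu_{t-1}H}.
\end{equation}
Since $\|\mu_t-\mu_{t-1}\|\le2\gamma_t$, these functions satisfy the hypotheses of Lemma~\ref{lem:poisson} with $a=C\|D\|$. Because $\mu_{t-1}\phi_t=0$, line 4 of the algorithm gives
\[
u_t^j-u_{t-1}^j=\gamma_t\,\phi_t(X_t)\frac{\mu_{t-1}H}{\mu_tH}=\gamma_t\big[\xi_t+\nu_t\phi_t+O(\gamma_t)\big].
\]
By \eqref{eq:ratio},
\[
\nu_t\phi_t=(u_t^{j-1}-u_{t-1}^j)\Big(1+\frac{(\nu_t-\mu_{t-1})H}{\mu_{t-1}H}\Big),\qquad u_t^{j-1}-u_{t-1}^j=\frac{(\nu_t-\mu_{t-1})(D-u_{t-1}^jH)}{\nu_tH}.
\]
The measure $\nu_t-\mu_{t-1}$ differs from $\lambda_t$ by at most $2\gamma_t$ in norm. Therefore
\[
u_t^j=(1-\gamma_t)u_{t-1}^j+\gamma_t\Big[u_t^{j-1}+\xi_t+O\big((\lambda_tH)^2+(\lambda_tD)^2+\gamma_t\big)\Big].
\]
For $j=r$ we have $H=1$, so the quadratic terms are absent. Solving this recursion applies $P$ to the bracket. Lemma~\ref{lem:poisson} then replaces $P\xi$ by $P\zeta^j$.
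\end{proof}

\subsection{Control of the lag}
Work in the setting of Theorem~\ref{thm:up}. Put $\varepsilon=(\log n/m_b)^{1/2}$, so that $\beta=\ell\varepsilon^2$ and $\varepsilon^2\ge1/n$. Let $J=\{j\ge0:k-\ell<j\le k\}$. By \eqref{eq:tail}, $(P\gamma)_t\le C/m_b$ for $t\ge b/2+\Delta$.

We use the Azuma--Hoeffding inequality in the following form. If the $\zeta_i$ are martingale differences bounded by $a$ and the $c_i$ are deterministic, then $|\sum c_i\zeta_i|\le a(20\log n\sum c_i^2)^{1/2}$ with probability at least $1-2n^{-10}$.

\begin{lemma}\label{lem:lag}
There is a constant $\beta_0>0$ such that, if $\beta\le\beta_0$, the following holds with probability $1-O(n^{-6})$. For all $j\in J$, $3b/4\le t\le n$ and $h\in\{H_{j,k},\,D_{j,k}f,\,(D_{j,k}f)^2\}$,
\[
|\lambda_t^jh|\le C\varepsilon,\qquad|(\mu_t^j-\pi_j)h|\le C\sqrt\beta.
\]
\end{lemma}
\begin{proof}
Take $\beta_0\le1/4$. Then $\varepsilon\le1$, and $m_i\ge2$ for $i\ge b/2$.

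\emph{Case (a).} We first enlarge the family of test functions so that an induction closes. Let $\mathcal G_r$ consist of the functions $H_{r,r'}$ for $r\le r'\le k$, the function $(D_{r,k}f)^2$, and also $f$ when $r=k$. Put
\[
\mathcal T_j=\{D_{j,r}h:\ j\le r\le k,\ h\in\mathcal G_r\}.
\]
This set has $O(\ell^2)$ elements, all of norm at most $8B^3$. It contains $D_{j,k}f$, and it contains $\mathcal G_j$ up to additive constants, which affect neither claimed bound. By \eqref{eq:id}, $h\in\mathcal T_j$ implies $D_{l,j}h\in\mathcal T_l$ for $l\le j$.

For a test pair $(j,h)$ with $h\in\mathcal T_j$, iterating \eqref{eq:rec} gives
\begin{align}
(\mu^j-\pi_j)h&=\sum_{l\le j}P^{j-l+1}\zeta^l+\sum_{l\le j}P^{j-l}R^l,\label{eq:muexp}\\
\lambda^jh&=\Big(\sum_{l<j}A_{j-l}\zeta^l-P\zeta^j\Big)+\sum_{l<j}A_{j-1-l}R^l-R^j.\label{eq:lagexp}
\end{align}
Set $t_j=b/2+2(j+1)\Delta$ and evaluate at a time $t\ge t_j$. By \eqref{eq:tail}, the coefficients at indices $i<b/2$ have total absolute mass $O(n^{-8})$. By Lemma~\ref{lem:smooth}, the squared martingale coefficients in \eqref{eq:lagexp} thus sum to at most
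\[
\frac C{m_b}\Big(1+\sum_{s\ge1}s^{-3/2}\Big)\le\frac C{m_b}.
\]
In \eqref{eq:muexp} they sum to at most $C\ell/m_b$. There are $O(n^4)$ triples $(j,h,t)$. With probability $1-O(n^{-6})$, all martingale terms in \eqref{eq:lagexp} are therefore at most $C\varepsilon$ in absolute value, and all those in \eqref{eq:muexp} are at most $C\sqrt\beta$.

On this event we prove by induction on $j$ that
\begin{equation}\label{eq:ind}
|\lambda_t^jh|\le K\varepsilon\qquad\text{for all }h\in\mathcal T_j\text{ and }t_j\le t\le n,
\end{equation}
for a constant $K$ chosen below. Suppose \eqref{eq:ind} holds at all levels $l<j$. It applies to $H_{l,j}$ and $D_{l,j}h$, so \eqref{eq:rec} and \eqref{eq:tail} give
\begin{equation}\label{eq:Rbound}
|R_i^l|\le C(K^2+1)\varepsilon^2\qquad(i\ge t_l+\Delta).
\end{equation}
At all other times $|R_i^l|\le C$. For $t\ge t_j$ we have $t-(j-l)\Delta\ge t_l+\Delta$. By \eqref{eq:tail}, those other times contribute $O(n^{-8})$ in total to \eqref{eq:lagexp}. The top-level remainder satisfies $|R_t^j|\le C\varepsilon^2$ without any induction hypothesis. Since $\sum_{s<\ell}\sum_i|A_s(t,i)|\le C\sqrt\ell$, we obtain
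\[
|\lambda_t^jh|\le C_1\varepsilon+C_1\sqrt\ell\,(K^2+1)\varepsilon^2=C_1\varepsilon\big(1+(K^2+1)\sqrt\beta\big),
\]
where $C_1$ does not depend on $K$ or $j$. Choose $K=2C_1$ and $\beta_0\le(K^2+1)^{-2}$. This closes the induction. The argument includes the base case $j=0$, where the sums over $l<j$ are empty.

For $t\ge t_j+\Delta$, inserting \eqref{eq:Rbound} into \eqref{eq:muexp} in the same way gives $|(\mu_t^j-\pi_j)h|\le C\sqrt\beta+C\beta$. Finally, $t_j+\Delta\le b/2+3\ell\Delta\le3b/4$.

\emph{Case (b).} Fix one of the test pairs $(r,h)$ in the statement, and a level $j\ge0$ with $r-\ell<j\le r$. Put $\bar\nu_t^j=\sum_iP(t,i)\nu_i^j$. Apply Lemma~\ref{lem:poisson} to the constant sequences $\phi=H_j$ and $\phi=D_j$. For $t\ge b/2+\Delta$ we have $\sum_iP(t,i)^2\le\gamma_t\le2/m_b$, so Azuma--Hoeffding gives
\[
|(\mu_t^j-\bar\nu_t^j)\phi|\le C\|\phi\|\varepsilon.
\]
There are $O(n^3)$ such inequalities, so they hold simultaneously with probability $1-O(n^{-6})$. They imply that $u_t^j$ is within $C\rho^{r-j}\varepsilon$ of
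\[
\frac{\bar\nu_t^jD_j}{\bar\nu_t^jH_j}=\sum_i\frac{P(t,i)\,\nu_i^jH_j}{\bar\nu_t^jH_j}\,u_i^{j-1}.
\]
The right side is a convex combination with weights at most $B^2P(t,i)$, and $|u_i^{j-1}|\le C\rho^{r-j}$. By \eqref{eq:tail},
\[
|u_t^j|\le\max_{t-\Delta<i\le t}|u_i^{j-1}|+C\rho^{r-j}\varepsilon.
\]
Start at $t\ge3b/4$ and iterate down to level $\max\{r-\ell,-1\}$. All times visited are at least $3b/4-\ell\Delta\ge b/2+\Delta$. At the last level, $u$ is either zero or bounded by $C\rho^\ell\le C/n$. Summing the geometric series gives $|u_t^r|+|u_t^{r-1}|\le C\varepsilon$, which proves both claims.
\end{proof}

\subsection{Estimation error}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
Use the test pair $(k,f)$. At level $k$, \eqref{eq:phi} gives $\xi_t=f(X_t^k)-\pi_kf-u_t^{k-1}$. Lemma~\ref{lem:poisson} therefore yields
\[
\hat\pi_kf-\pi_kf=\frac1N\sum_{t=b+1}^n(u_t^{k-1}+\zeta_t^k)+O(1/m_b).
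\]
Expand $u^{k-1}$ by \eqref{eq:rec} through the levels in $J$. The term left over is zero in case (a) and $O(\rho^\ell)=O(1/n)$ in case (b). Hence $\hat\pi_kf-\pi_kf=S+\mathcal R$, where
\[
S=\frac1N\sum_{j\in J}\sum_iw_{k-j}(i)\zeta_i^j,\qquad\mathcal R=\frac1N\sum_{j\in J,\,j<k}\sum_iw_{k-1-j}(i)R_i^j+O(1/m_b).
\]
Define $V=N\,\E S^2$. By orthogonality of martingale differences,
\begin{equation}\label{eq:V}
V=\frac1N\sum_{j\in J}\sum_iw_{k-j}(i)^2\,\E(\zeta_i^j)^2.
\end{equation}
Lemmas~\ref{lem:bal} and \ref{lem:rec} give $V\le C\sum_j\|D_j\|^2$. This is at most $C(k+1)$ in case (a) and at most $C$ in case (b). The same bounds hold for $\sigma_k^2(f)$. If $\beta>\beta_0$, the remaining claims follow from these bounds, $\ell\le N$ and $\err_{k,n}(f)\le2$. So assume $\beta\le\beta_0$.

Each $w_s$ with $s\le\ell$ has mass at most $n^{-8}$ outside $i>b-\ell\Delta$, and $b-\ell\Delta\ge3b/4+\Delta$. On the event of Lemma~\ref{lem:lag}, we have $|R_i^j|\le C\varepsilon^2$ for these $i$, so $|\mathcal R|\le C\beta$. Off that event, $|\mathcal R|\le C\ell$. Thus $(\E\mathcal R^2)^{1/2}\le C\beta+C\ell n^{-3}\le C\beta$. The triangle inequality in $L^2$ proves the error bound.

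For the direct kernel, the conditional variance of $\zeta_i^j$ is the variance of the function $\phi_i$ in \eqref{eq:phi} under $\nu_i^j$. Recall that $\pi_jH_j=1$ and $\pi_jD_j=0$. On the event of Lemma~\ref{lem:lag}, for $i>b-\ell\Delta$,
\[
\|\phi_i-D_j\|+|\nu_i^jD_j|+|\nu_i^j(D_j^2)-\pi_j(D_j^2)|\le C\sqrt\beta.
\]
On this event the conditional variance is $\pi_j(D_j^2)+O(\sqrt\beta)$. It is always bounded, so the same estimate holds for its expectation. By \eqref{eq:V} and Lemma~\ref{lem:bal},
\[
V=\sum_{j\in J}\pi_j(D_j^2)+O\big(\ell(\theta+\sqrt\beta)\big).
\]
Levels outside $J$ occur only in case (b), where they contribute $O(\rho^{2\ell})=O(n^{-2})$ to $\sigma_k^2(f)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Put $x=\ell n^{-1/3}\log^4n$. The choices of $m_t$ and $b$ give $\theta\le Cx$ and $\beta\le\ell n^{-2/3}\log^{5/3}n$. Hence $\beta\le x$ and $N\beta^2\le\ell x$. When $x$ is small, Theorem~\ref{thm:up} gives $\sqrt N\,\err_{k,n}(f)=\sqrt V+O(\sqrt{\ell x})$. For the direct kernel it follows that
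\[
|N\,\err_{k,n}(f)^2-\sigma_k^2(f)|\le C\ell\sqrt x.
\]
Also $N/n\to1$. In case (b), $\ell=O(\log n)$, so $\ell\sqrt x\to0$ uniformly in $k$. This proves (i), since bounded values of $n$ are covered by $\err_{k,n}(f)\le2$. In case (a), the growth condition in (ii) says that $x\to0$, which proves its first claim.

For fixed $k$, $\sqrt N\mathcal R\to0$ in $L^2$. The martingale $\sqrt NS$ has increments of size $O(N^{-1/2})$. By the preceding proof, the sum of its conditional variances converges in probability to $\sigma_k^2(f)$. The central limit theorem for martingale arrays gives the second claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
If $n\le800k\log(en)$, the claim follows from $\err_{k,n}(f)\le2$. Otherwise $\Delta\le11m_n\log n\le11n/(800k)$. With $\ell\le2k$ and $b\ge n/3$, this gives $\theta\le66/800<1/12$. Moreover $m_b\ge m_n/3$, so $\beta\le Ck^2\log^2n/n$. Apply Theorem~\ref{thm:up}(a).
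\end{proof}

\subsection{Limits of replay strategies}
\begin{proof}[Proof of Proposition~\ref{prop:unif}]
Here $\pi_kf=0$, and the conditional mean of $X_t^j$ given the lower levels is $\rho(PX^{j-1})_t$. Thus $\E[X_t^kX_1^0]=\rho^kP^k(t,1)$. The chain in \eqref{eq:gamma} has rates $i-1$, so $\Prob(I_x=1)=(1-e^{-x})^{t-1}$. This is at least $1/e$ for $x\ge\log n$ and $t\le n$. By Cauchy--Schwarz, for $k\ge1$,
\[
\err_{k,n}(f)\ge\sum_tv(t)\,\E[X_t^kX_1^0]\ge\frac{\rho^k}e\int_{\log n}^\infty g_k(x)\,dx=\frac{\rho^k}e\,\Prob\big(\mathrm{Poi}(\log n)\le k-1\big).
\]
If $\rho=1$ and $k\ge2\log n$, Markov's inequality shows that the last probability is at least $1/2$. If $\rho<1$, keeping only the value $k-1$ gives the lower bound
\[
\frac\rho e\,n^{\rho-1}\,\Prob\big(\mathrm{Poi}(\rho\log n)=k-1\big).
\]
Take $k-1=\lfloor\rho\log n\rfloor$ and apply Stirling's formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
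A state is a pair $(z,\omega)\in\{0,1\}\times\{\pm1\}$ of a type and a sign. Let $\pi_0$ be uniform and $f(z,\omega)=z$. The kernel $Q_j$ multiplies by a weight $G_j(z,\omega)$, keeps the type, and draws a fresh uniform sign. For $a\in\{0,1/2\}$ and $1\le r\le k$, consider the following models.
\begin{itemize}
\item $\mathcal M_a$ has $G_j=1+az\omega$ for all $j$. Here $\pi_kf=1/2$.
\item $\mathcal M_{a,r}$ has the same weights for $j<r$, then $G_r=1+z$, and $G_j=1$ for $j>r$. Here $\pi_kf=2/3$.
\end{itemize}
In every model the functions $Q_{j,j'}1$ take values in $[1/2,3]$, so (1) holds with $B=6$. Let $\epsilon$ be the largest error of the rule over these models. We may assume $\epsilon\le1/256$.

Set $v_k=v$ and $v_{j-1}=v_jP_j$. Let $Z_t^j$ be the type of $X_t^j$, and define
\[
Y_j=\sum_tv_j(t)Z_t^j,\qquad x_t^j=\sum_iP_j(t,i)Z_i^{j-1},\qquad c_t^j=\sum_iP_j(t,i)^2Z_i^{j-1}.
\]
The estimator is $Y_k$, and $\sum_tv_j(t)x_t^j=Y_{j-1}$.

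\emph{Step 1: normalization penalizes type one.} In $\mathcal M_a$, the probability that $Z_t^j=0$ given the lower levels is $(1-x_t^j)/(1+aW)$, where $W=\sum_iP_j(t,i)Z_i^{j-1}\omega_i^{j-1}$. Given the types at level $j-1$, the signs at that level are independent and uniform. So $W$ is symmetric with variance $c_t^j$, and conditionally on these types,
\[
\E\frac1{1+aW}=\E\frac1{1-a^2W^2}\ge1+a^2c_t^j.
\]
It follows that
\begin{equation}\label{eq:drift}
\E Y_j\le\E Y_{j-1}-a^2\sum_tv_j(t)\,\E\big[(1-x_t^j)c_t^j\big].
\end{equation}
In particular $\E Y_j\le\E Y_0=1/2$.

\emph{Step 2: an accurate rule keeps both types in most buffers.} In $\mathcal M_{a,r}$ the levels above $r$ preserve the mean. Hence $\E Y_k=\sum_tv_r(t)\,\E\varphi(x_t^r)$ with $\varphi(x)=2x/(1+x)$, and $x_t^r$ has the same law as in $\mathcal M_a$. Since $\varphi''\le-1/2$ on $[0,1]$,
\[
\varphi(x)\le\tfrac23+\tfrac89\big(x-\tfrac12\big)-\tfrac14\big(x-\tfrac12\big)^2.
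\]
Using $\E Y_k\ge2/3-\epsilon$ and $\E Y_{r-1}\le1/2$, we obtain $\sum_tv_r(t)\,\E(x_t^r-1/2)^2\le4\epsilon$. Markov's inequality shows that in both models $\mathcal M_a$, for every $r$,
\begin{equation}\label{eq:mixed}
\sum_tv_r(t)\,\Prob\big(\tfrac14\le x_t^r\le\tfrac34\big)\ge1-64\epsilon\ge\tfrac34.
\end{equation}

\emph{Step 3: variance.} In $\mathcal M_0$, $(Y_j)$ is a martingale in the level, with conditional variances $\sum_tv_j(t)^2x_t^j(1-x_t^j)$. Keep only the terms with $x_t^j\in[1/4,3/4]$. Cauchy--Schwarz, Jensen's inequality and \eqref{eq:mixed} give
\[
\epsilon^2\ge\sum_{j=1}^k\frac3{16n}\,\E\Big(\sum_tv_j(t)\mathbf 1\big\{\tfrac14\le x_t^j\le\tfrac34\big\}\Big)^2\ge\frac k{10n}.
\]

\emph{Step 4: bias.} Let $\tau_j(t)=\sum_iP_j(t,i)(t-i)$ be the mean replay age. It is nonnegative because $P_j$ is lower triangular. The ages telescope:
\[
\sum_{j=1}^k\sum_tv_j(t)\tau_j(t)=\sum_tt\,v_k(t)-\sum_tt\,v_0(t)\le n.
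\]
Run the rule on $\mathcal M_{1/2}$. Independently, draw $j$ uniformly from $\{1,\dots,k\}$ and then $t\sim v_j$. By Markov's inequality, $\tau_j(t)\le2n/k$ with probability at least $1/2$. By \eqref{eq:mixed}, this event and $x_t^j\in[1/4,3/4]$ hold together with probability at least $1/4$.

When both hold, the indices of age greater than $16n/k$ carry at most $1/8$ of the mass of $P_j(t,\cdot)$. So at most $1+16n/k$ indices of type one together carry mass at least $1/8$. Cauchy--Schwarz gives $c_t^j\ge1/(64(1+16n/k))$. Also $1-x_t^j\ge1/4$. Summing \eqref{eq:drift} over $j$ with $a=1/2$,
\[
\epsilon\ge\tfrac12-\E Y_k\ge\frac{k^2}{4096\,(k+16n)}.
\]
Since $k^2/(k+16n)\ge\min\{1,k^2/n\}/17$, this and Step 3 prove the theorem.
\end{proof}

\end{document}
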